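# Query-Efficient Localization based on Width Reduction in $\ell_1$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classification-based localization scheme trains one binary classifier per region and infers the location from their answers. On a rectangle, nested regions permit a binary search. We ask whether few queries suffice in every geometry. Consider $N$ locations with aspect ratio $\Phi$ in a finite metric space, and any scheme whose mean location error is at most a weighted sum of its classifiers' error probabilities, however these errors are correlated. Suppose that, with ideal classifiers, this bound is within a factor $D$ of the Bayes-optimal error. We prove that the regions can be redesigned to give factor $(1+\epsilon)D$ with only $\exp(O(\sqrt{\log N/\epsilon}))\log(2D\Phi)$ classifier evaluations. This is $N^{o(1)}$ for fixed $\epsilon$ and polynomial $D\Phi$, whereas the original regions may need $N-1$. The main step is a local form of dimension reduction in $\ell_1$, where ordinary dimension reduction to $N^{o(1)}$ is impossible. We also prove that adaptivity, the loss $\epsilon$, and a dependence on $\Phi$ are all necessary. Whether polylogarithmically many evaluations suffice for fixed $\epsilon$ remains open.**

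## I. Introduction

Fingerprint localization estimates the position of a device from the signals it observes. One way to do so is to choose a family of regions and train a classifier to recognize each of them. Evaluating a classifier on a new fingerprint is called a query. Queries are repeated for every user and every movement, so their number should be small.

Tran and Pham [1] showed that the choice of regions can lower this number dramatically. They replace the disjoint cells of a rectangle by nested half-planes and find each coordinate by binary search. In their experiments, the gain in speed comes with no loss of accuracy. Their analysis relies on the two coordinates of the rectangle, and it treats the mistakes along the search as independent.

Buildings have walls, and the distance that matters to a user is often the walking distance. Take $N-1$ rooms that open onto one lobby. The natural classes are the rooms, and all of them must be queried to establish that a user is in the lobby. Random unions of rooms repair this example. A general floor plan, however, can branch at every scale, and repairing each scale separately multiplies the error bound by the number of scales. It is therefore unclear whether speed and accuracy are compatible in general.

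We prove that they are, with a subpolynomial rather than logarithmic number of queries. We consider schemes whose location error is bounded by a weighted sum of classification errors, with no independence assumption. Any such scheme can be replaced by one whose weighted Bayes error is at most $1+\epsilon$ times as large, for every distribution of fingerprints. For fixed $\epsilon$, the new scheme makes $N^{o(1)}$ queries, provided that the aspect ratio and the original approximation factor are polynomial in $N$ (Theorem III.4).

The reason is geometric. In $\ell_1^k$, the side lengths of the bounding box of a set sum to at most $k$ times its diameter. We call the worst such ratio the *width*. The dimension of an $N$-point subset of $\ell_1$ cannot in general be reduced below a power of $N$ at constant distortion [2]. We show that its width can be reduced to $\exp(O(\sqrt{\log N/\epsilon}))$ while all distances, and even all median costs, are preserved within $1\pm\epsilon$ (Proposition III.1). Small width is enough for a coarse-to-fine search.

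Earlier work is reviewed in §II. The construction and its analysis are in §III, and the lower bounds are in §IV. Open questions appear in §V.

## II. Related Work

Fingerprint localization began with nearest-neighbor search [3] and was later posed as classification [4]. Nested classes with binary search were used for sensor networks in [5] and for fingerprints in [1].

In machine learning, a family of regions is an output code [6]. On a line, the Quanting reduction [7] bounds the absolute error by the errors of all the threshold classifiers. Filter trees and error-correcting tournaments [8] use logarithmically many evaluations, and filter trees handle arbitrary losses. Their binary problems depend on previously trained classifiers and, for general losses, on importance weights. They lie outside our model, in which each class is a fixed region trained separately, as in [1].

For a *fixed* family of regions, positioning is a nearest-neighbor search that reads few coordinates of the query point. Herold et al. [9] showed that nearly $N$ coordinates are sufficient, and in general necessary, in $\ell_1$. The same problem arises in agnostic active learning [10]–[12]. Width is, within a factor two, the largest value of Hanneke's disagreement coefficient [11], and its numerator is the $\ell_1$ diversity of Bryant and Tupper [13]. The algorithms in [9]–[12] take the representation as given, whereas we change it.

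Every $N$-point subset of $\ell_1$ embeds with distortion $1+\epsilon$ in $O(N/\epsilon^2)$ dimensions [14], and distortion $D$ can require $N^{\Omega(1/D^2)}$ dimensions [2]. Passing through Euclidean space gives logarithmic dimension, hence logarithmic width, at distortion about $\sqrt{\log N}$ [15]. Single-scale reductions are known for doubling subsets [16]. A recent preprint obtains dimension $N^{o(1)}$ in $\ell_p$ for $1<p<\infty$ [17]. We know of no earlier subpolynomial bound on width in $\ell_1$ at constant distortion.

Several of our tools are borrowed. Random parities are from [18], and randomly shifted scales are standard in tree embeddings [19]. Our elimination phase follows [10], and our importance sampling resembles that of [9]. The lower bounds use an adversary similar to the one in [12], and a quadrilateral inequality in the spirit of the diamond-graph arguments of [2], [20]. The main new ingredient is a decomposition into scales whose pieces share each distance rather than duplicate it.

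## III. Proposed Technique

Let $(Z,\rho)$ be a finite metric space of admissible estimates. Let $X\subseteq Z$ be the set of $N\ge2$ possible true locations. The aspect ratio $\Phi$ is the largest distance in $X$ divided by the smallest nonzero one. Throughout, $\mu$ denotes a probability distribution on $X$, and $C$ denotes universal constants.

### A. Classification Schemes for Localization

A *class system* is a finite family of regions $S_a\subseteq X$, $a\in\Omega$, with weights $\nu_a>0$. We identify $y\in X$ with its vector of correct answers, so that $y_a=1$ exactly when $y\in S_a$. For vectors indexed by $\Omega$, put

$$\|v\|=\sum_a\nu_a|v_a|,\qquad d(w,w')=\|w-w'\|.$$

A *scheme* is a class system with a randomized positioning algorithm. The algorithm queries entries of an answer vector $w\in\{0,1\}^\Omega$ and returns $\hat z\in Z$ such that

$$\mathbb E\,\rho(\hat z,y)\le d(w,y)\qquad\text{for all } w \text{ and all } y\in X. \tag{1}$$

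Equivalently, whenever classifier $a$ errs with probability $e_a$, the mean location error is at most $\sum_a\nu_ae_a$, whatever the dependence among the errors.

To measure the quality of this guarantee, define

$$\mathrm{OPT}(\mu)=\min_{z\in Z}\mathbb E_{y\sim\mu}\,\rho(z,y),$$

$$B(\mu)=\min_w\mathbb E_{y\sim\mu}\,d(w,y)=\sum_a\nu_a\min\{\mu(S_a),1-\mu(S_a)\}.$$

When $\mu$ is the posterior given a fingerprint, these are the Bayes location error and the weighted Bayes classification error. The *ratio* of a scheme is the least $D$ such that $B(\mu)\le D\,\mathrm{OPT}(\mu)$ for all $\mu$. If $e_a^*$ is the Bayes error of class $a$, averaging over fingerprints gives

$$\text{mean location error}\le D\cdot(\text{Bayes location error})+\sum_a\nu_a(e_a-e_a^*). \tag{2}$$

Condition (1) implies $\mathrm{OPT}\le B$. For $\mu$ uniform on $\{x,y\}$ we have $B=d(x,y)/2$ and $\mathrm{OPT}=\rho(x,y)/2$. Every scheme of ratio $D$ therefore satisfies

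$$\rho(x,y)\le d(x,y)\le D\rho(x,y)\qquad(x,y\in X). \tag{3}$$

We only consider systems that *separate* $X$, meaning that $d$ is a metric on $X$. Diameters refer to $d$. A class *splits* $A\subseteq X$ if it contains some but not all points of $A$. Let $W(A)$ be the total weight of the classes that split $A$. The *width* of the system is

$$\theta=\max_{|A|\ge2}\frac{W(A)}{\operatorname{diam}A}.$$

Always $1\le\theta\le N-1$, since a class that splits $A$ separates a fixed point of $A$ from another one. The nested classes of [1] have width at most 2. For $\Gamma\subseteq\Omega$, we write $d_\Gamma$ and $B_\Gamma$ for the sums restricted to $\Gamma$.

We use two standard facts. Given $m$ independent draws and a family of $[0,1]$-valued functions, let $\Delta$ be the supremum over the family of the absolute difference between sample mean and true mean.

- **(F1)** If the subgraphs of the functions have VC dimension at most $v$, where $v\ge1$, then $\mathbb E\Delta\le C\sqrt{v/m}$ [21, Theorems 2.6.7 and 2.14.1].
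- **(F2)** If the functions are $\min\{g,1-g\}$, with $g$ in the convex hull of $N\ge2$ functions valued in $[0,1]$, then $\mathbb E\Delta\le C\sqrt{\ln N/m}$. This follows from symmetrization, contraction [22, Theorem 4.12], and the maximal inequality for $N$ sub-Gaussian variables.

### B. Hierarchical Redesign of the Classes

*1) Training:* We first describe the new classes to be trained. Fix $0<\epsilon\le1/2$ and put

$$\Lambda=7\sqrt{\ln N/\epsilon}\ \ge 8.$$

Our target is width $e^{3\Lambda}$. If $\Lambda\ge\ln N$, the given system already meets it, so assume $\Lambda<\ln N$. Discard the classes equal to $\emptyset$ or $X$.

For $w\in\{0,1\}^\Omega$ and $t>0$, draw $Y\in X$ with probability proportional to $e^{-t\,d(w,Y)}$. Thus $Y$ is a random neighbor of $w$ at scale $1/t$. For $b\in\{0,1\}$, define

$$p_a^b(w,t)=\Pr(Y_a=b),\qquad m_w(t)=\mathbb E\,d(w,Y)=\sum_a\nu_a\,p_a^{1-w_a}(w,t).$$

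Let $f(p)$ be $\Lambda^{-1}\ln(1/(2p))$, truncated to $[0,1]$. Then $f(p)=0$ for $p\ge1/2$, and $f(p)=1$ for $p\le e^{-\Lambda}/2$. Define

$$I_a(w,t)=\big[\,f(p_a^0(w,t)),\ 1-f(p_a^1(w,t))\,\big].$$

This interval is nonempty, because one of the two probabilities is at least $1/2$. It shrinks to the majority answer when the neighbors are nearly unanimous.

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest nonzero distances in $X$. Draw $U$ uniformly from $[0,1]$, and set

$$t_j=\frac{e^{-\Lambda(j+U)}}{d_{\min}},\qquad 0\le j\le J=\left\lceil\frac{\ln(d_{\max}/d_{\min})}{\Lambda}\right\rceil.$$

Let $\delta(w)=\min_{y\in X}d(w,y)$. Level $j$ is *active* for $w$ if $t_j\delta(w)\le\Lambda$. Every level is active for the points of $X$.

Start with $v^0(w)=w$. At an active level, obtain $v^{j+1}(w)$ by moving each coordinate $v_a^j(w)$ to the nearest point of $I_a(w,t_j)$. At an inactive level, put $v^{j+1}(w)=v^j(w)$. With $u^j=v^j-v^{j+1}$, we have

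$$w=u^0(w)+\dots+u^J(w)+v^{J+1}(w). \tag{4}$$

We call these summands the *pieces*.

Each piece $g$ takes values in $[-1,1]^\Omega$, and we convert it into bits. For nonzero $\tau\in[-1,1]$, the bit $(a,\tau)$ equals 1 at $w$ when $g_a(w)/\tau\ge1$. The bits carry the measure $\nu_a\,d\tau$. Those equal to 1 at $w$ have measure $\|g(w)\|$, and those that distinguish $w$ from $y$ have measure $\|g(w)-g(y)\|$.

There are two kinds of new classes.

- Each bit of $v^{J+1}$ defines the class of locations where it equals 1. These classes are weighted by the measure on bits.
- For each $j$, put $s_j=\epsilon t_j/(28\ln N)$. Draw a Poisson set $\Pi$ of bits of $u^j$, with intensity $s_j$ times the measure on bits. It defines the class of locations at which an odd number of these bits equal 1. These classes are weighted by $1/s_j$ times the law of $\Pi$.

Finally, average the weights over $U$ and merge identical regions. The result is a finite system, whose quantities we denote by $B'$ and $W'$.

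For later use, suppose that two bit strings differ on a set of measure $r$. Their parities on a Poisson set of intensity $s$ differ with probability

$$\tfrac12(1-e^{-2sr})\in[\,sr-s^2r^2,\ sr\,]. \tag{5}$$

*2) Positioning:* The following algorithm applies to any system of width $\theta$ with $\mathrm{OPT}\le B$. It has a parameter $0<\eta\le1/16$.

Let $\Gamma\subseteq\Omega$ satisfy $\nu(\Gamma)\le\theta r$. Draw $m=\lceil C\theta^2\eta^{-4}\ln N\rceil$ classes independently from $\Gamma$, in proportion to their weights. Give each draw the weight $\nu(\Gamma)/m$. Denote the resulting weights, distance and Bayes error by $\hat\nu$, $\hat d$ and $\hat B$; all are zero if $\Gamma$ is empty. By (F2) and Markov's inequality, with probability at least $1-\eta$,

$$|\hat B(\mu)-B_\Gamma(\mu)|\le\eta r\qquad\text{for all }\mu. \tag{6}$$

A *$(\Gamma,r)$-sample* is such a draw conditioned on (6). The conditioning does not involve $w$. A sample satisfies

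$$\mathbb E\,\hat\nu_a\le\frac{\nu_a}{1-\eta},\qquad |\hat d(x,y)-d_\Gamma(x,y)|\le2\eta r\quad(x,y\in X), \tag{7}$$

where the second bound is (6) for a two-point distribution.

Put $A_0=X$ and $r_i=2^{-i}\operatorname{diam}X$. Let $\Gamma_i$ be the set of classes that split $A_i$.

- *Elimination.* While $|A_i|\ge2$, take three independent $(\Gamma_i,r_i)$-samples and query their classes. Let $A_{i+1}$ consist of the $y\in A_i$ for which at least two samples give $\hat d(w,y)\le r_i/8$. Stop at the first index $L$ with $|A_L|\le1$. Set $R(y)=r_i$ for $y\in A_i\setminus A_{i+1}$, and $R(y)=0$ for $y\in A_L$.
- *Estimation.* For each $i<L$, take a fresh $(\Gamma_i\setminus\Gamma_{i+1},r_i)$-sample and query its classes. Let $\tilde d$ and $\tilde B$ correspond to the sum of these samples. Return a point drawn from a distribution $\pi$ on $Z$ such that

$$\mathbb E_{z\sim\pi}\,\rho(z,y)\le\tilde d(w,y)+4\eta R(y)\qquad\text{for all }y\in X. \tag{8}$$

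We check below that the samples are well defined and that $\pi$ exists.

### C. Error Analysis

We first record three properties of the training construction.

Let $H(t)=\sum_{y\in X}e^{-t\,d(w,y)}$. Then $m_w=-(\ln H)'$, which is nonincreasing because $\ln H$ is convex. Since $H(0)=N$ and $H(T)\ge e^{-T\delta(w)}$,

$$\int_0^Tm_w(t)\,dt\le\ln N+T\delta(w). \tag{9}$$

So all scales draw on one budget of $\ln N$. For $y\in X$, it follows that

$$m_y(t)\le\frac{\ln N}{t},\qquad \sum_jt_jm_y(t_j)\le2\ln N. \tag{10}$$

The second bound comes from integrating over the intervals $[e^{-\Lambda}t_j,t_j]$.

Next, replacing $w$ by $w'$ changes $\ln p_a^b(w,t)$ by at most $2t\,d(w,w')$. The endpoints of $I_a(w,t)$ therefore move by at most $2t\,d(w,w')/\Lambda$.

Last, let $c(s)$ be the point of a fixed interval nearest to $s$. Both $c(s)$ and $s-c(s)$ are nondecreasing. Writing $\operatorname{osc}$ for maximum minus minimum over a finite set of inputs, we get

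$$\operatorname{osc}c(s)+\operatorname{osc}(s-c(s))=\operatorname{osc}s. \tag{11}$$

Moving the endpoints by at most $h$ changes each $c(s)$ by at most $h$.

*1) Upper bound on $B'$:* Let $M_j(w)$ be the set of classes $a$ such that $p_a^{w_a}(w,t_i)<1/2$ at some level $i\le j$ that is active for $w$. A coordinate outside $M_j(w)$ is not moved at any level up to $j$. Hence

$$\|u^j(w)\|\le\nu(M_j(w))\le2\sum_{i\le j,\ i\text{ active}}m_w(t_i). \tag{12}$$

Fix $w$ and $y\in X$, and write $d=d(w,y)$. We claim that at every level

$$\begin{aligned}&\|v^{j+1}(w)-v^{j+1}(y)\|+\|u^j(w)-u^j(y)\|\\ &\qquad\le\|v^j(w)-v^j(y)\|+\frac{4t_jd}{\Lambda}\big[\nu(M_j(w))+\nu(M_j(y))\big].\end{aligned} \tag{13}$$

Suppose that the level is active for $w$. Coordinates outside $M_j(w)\cup M_j(y)$ do not move. For any other coordinate, (11) would give equality if $w$ and $y$ used the same interval. Their endpoints differ by at most $h=2t_jd/\Lambda$, which adds at most $2h$. This proves (13).

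If the level is inactive, then $u^j(w)=0$, and the increase is at most $2\|u^j(y)\|\le2\nu(M_j(y))$. Here $t_jd\ge t_j\delta(w)>\Lambda$, so (13) holds again.

Now use (12), the bound $\sum_{j\ge i}t_j\le2t_i$, and the change of variable from $U$ to $t_i$:

$$\mathbb E_U\sum_jt_j\,\nu(M_j(w))\le4\,\mathbb E_U\sum_{i\text{ active}}t_im_w(t_i)\le\frac4\Lambda\int_0^{\Lambda/\delta(w)}m_w(t)\,dt.$$

By (9), this is at most $4(\ln N+\Lambda)/\Lambda$. For a point of $X$, the upper limit is infinite and the bound is $4\ln N/\Lambda$. Summing (13) over $j$, and using $\Lambda<\ln N$, gives

$$\mathbb E_U\sum_{\text{pieces }g}\|g(w)-g(y)\|\le\Big(1+\frac{48\ln N}{\Lambda^2}\Big)d\le(1+\epsilon)d. \tag{14}$$

Before merging, each new class is defined by a bit or a parity of bits, which can also be evaluated at $w$. Use these values as the answers. By (5) and (14), their weighted error at any $y\in X$ is at most $(1+\epsilon)d(w,y)$. Taking $w$ to attain $B(\mu)$, and noting that merging does not change $B'$, we obtain

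$$B'(\mu)\le(1+\epsilon)B(\mu).$$

*2) Lower bound on $B'$:* Fix $U$ and $\mu$. The bits of a piece $g$, regarded as classes, have weighted Bayes error

$$b_g=\sum_a\nu_a\min_{c\in\mathbb R}\mathbb E_\mu|g_a(y)-c|.$$

Adding the minimizers for all pieces and using (4) shows that $\sum_gb_g\ge B(\mu)$. It remains to see how much is lost by taking parities.

Let $g=u^j$, $b=b_g$, $s=s_j$, and $K=4\ln N/t_j$, so that $7sK=\epsilon$. By (10) and (12), $\|g(y)\|\le K$ on $X$. In particular, $b\le K$.

Let $\zeta$ be a string of majority bits under $\mu$. Its ones have measure at most $2K$. The distance $r_y$ between $\zeta$ and the bits of $y$ thus satisfies $r_y\le3K$ and $\mathbb E_\mu r_y=b$.

Let $P$ be the $\mu$-probability that the parity of $y$ on $\Pi$ differs from that of $\zeta$. The class defined by $\Pi$ has Bayes error

$$\min\{P,1-P\}=P-(2P-1)_+.$$

By (5), $\mathbb E_\Pi P\ge sb-3s^2Kb$.

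Let $q_i\le1/2$ be the $\mu$-probability that bit $i$ differs from $\zeta$, and put $Q=\sum_{i\in\Pi}q_i$. Then $P\le Q$. When $Q\ge1/2$, summing over ordered pairs in $\Pi$ gives

$$4\sum_{i\ne i'}q_iq_{i'}=4Q^2-4\sum_iq_i^2\ge2Q(2Q-1)\ge2Q-1.$$

So in all cases $(2P-1)_+\le4\sum_{i\ne i'}q_iq_{i'}$. For a Poisson set, the right side has mean $4(sb)^2\le4s^2Kb$. The parity classes of this piece therefore have weighted Bayes error at least $b(1-7sK)=(1-\epsilon)b$. Summing over the pieces and averaging over $U$ gives

$$B'(\mu)\ge(1-\epsilon)B(\mu).$$

*3) Width:* Fix $U$, a set $A\subseteq X$ of original diameter $r>0$, and $x\in A$. Let $k$ be the first level with $t_kr\le1$. It exists by the choice of $J$, and $t_kr\ge e^{-\Lambda}$.

The classes that come from $u^0,\dots,u^k$ have total weight

$$\sum_{j\le k}\frac1{s_j}\le\frac2{s_k}\le\frac{56\,e^\Lambda r\ln N}{\epsilon}. \tag{15}$$

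For a vector-valued function $g$, let $V(g)=\sum_a\nu_a\operatorname{osc}_{y\in A}g_a(y)$. If $g$ is a piece, this is the measure of its bits that split $A$. A parity class splits $A$ only if $\Pi$ contains such a bit. So each piece $g$ contributes at most $V(g)$ to the splitting weight.

For $j\ge k$, define

$$F_j=\{a:\ p_a^{1-x_a}(x,t_j)>e^{-\Lambda-2}/2\}.$$

Then $\nu(F_j)\le2e^{\Lambda+2}m_x(t_j)$. If $a\notin F_j$ and $y\in A$, then $t_jr\le1$ gives $p_a^{1-x_a}(y,t_j)\le e^{-\Lambda}/2$, and so $I_a(y,t_j)=\{x_a\}$. At level $k$, this and (10) imply

$$V(v^{k+1})\le\nu(F_k)\le15\,e^{2\Lambda}r\ln N.$$

At a level $j>k$, the points of $A$ use the same intervals outside $F_j$. On $F_j$, their endpoints are within $h=2t_jr/\Lambda$ of those used by $x$. This raises each of the two oscillations on the left of (11) by at most $2h$. Hence

$$V(v^{j+1})+V(u^j)\le V(v^j)+\frac{8t_jr}{\Lambda}\,\nu(F_j).$$

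Summing, with (10) and $\Lambda\ge8$, we get

$$V(v^{J+1})+\sum_{j>k}V(u^j)\le(15e^{2\Lambda}+30e^\Lambda)\,r\ln N. \tag{16}$$

Add (15) and (16), and average over $U$. Since $\ln N/\epsilon=\Lambda^2/49$,

$$W'(A)\le\tfrac{16}{49}\Lambda^2e^{2\Lambda}r\le\tfrac12e^{3\Lambda}r.$$

The lower bound on $B'$, applied to two-point distributions, shows that the new diameter of $A$ is at least $r/2$. We have proved the following.

**Proposition III.1 (Width Reduction).** *For every class system that separates $N\ge2$ locations, and every $0<\epsilon\le1/2$, there is a system of width at most $\exp(21\sqrt{\ln N/\epsilon})$ such that*

$$(1-\epsilon)B(\mu)\le B'(\mu)\le(1+\epsilon)B(\mu)\qquad\text{for all }\mu.$$

Thresholding coordinates turns any finite subset of $\ell_1$ into a class system with the same distances. So every $N$-point subset of $\ell_1$ has a copy in $\ell_1$, with distances preserved within $1\pm\epsilon$, in which the bounding box of *every* subset has total side length at most $\exp(21\sqrt{\ln N/\epsilon})$ times the diameter of that subset.

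*4) Number of classes:* The construction may produce exponentially many classes. Sampling reduces their number. Take any separating system of width $\theta$, discard the classes $\emptyset$ and $X$, and put

$$\sigma_a=\sum_{x\in S_a,\ y\in X\setminus S_a}\frac1{d(x,y)},\qquad T=\sum_a\nu_a\sigma_a=\binom N2.$$

Draw $m$ classes independently with probabilities $\nu_a\sigma_a/T$, and give each draw the weight $T/(m\sigma_a)$. For $B(\mu)>0$ and $|A|\ge2$, consider the functions

$$a\mapsto\frac{\min\{\mu(S_a),1-\mu(S_a)\}}{2\sigma_aB(\mu)},\qquad a\mapsto\frac{\mathbf 1\{a\text{ splits }A\}}{\sigma_a\operatorname{diam}A}.$$

Both are at most 1. For the second this follows from the definition of $\sigma_a$. For the first, use $p(1-p)\le\min\{p,1-p\}\le2p(1-p)$. The left inequality gives $\mu(x)\mu(y)\le B(\mu)/d(x,y)$ for each pair, and the right one then bounds the numerator by $2\sigma_aB(\mu)$.

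In the first family, the subgraph condition on a pair $(a,t)$ is an intersection of two half-spaces in the variables $(\mathbf 1_{S_a},\sigma_at)\in\mathbb R^{N+1}$. The second family has at most $2^N$ members. Both have VC dimension $O(N)$.

By (F1), for $m=O(NT^2/\epsilon^2)$ some draw has all deviations at most $\epsilon/(2T)$. This draw preserves every $B(\mu)$ within $1\pm\epsilon$, and it raises $W(A)$ by at most $\epsilon\operatorname{diam}A/2$. Diameters shrink by a factor of at most two, which gives the next statement.

**Proposition III.2 (Number of Classes).** *For $0<\epsilon\le1/2$, every separating system of width $\theta$ has a reweighted subsystem with $O(N^5/\epsilon^2)$ classes and width at most $3\theta$ that preserves every $B(\mu)$ within $1\pm\epsilon$.*

*5) Location error:* We now analyze the positioning algorithm. Assume inductively that $\operatorname{diam}A_i\le r_i$. Then $\nu(\Gamma_i)\le\theta r_i$, so the samples are well defined.

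Any $x,y\in A_{i+1}$ pass the test on a common sample. By (7),

$$d(x,y)=d_{\Gamma_i}(x,y)\le r_i/4+2\eta r_i\le r_{i+1}.$$

This completes the induction. It also shows that $L\le1+\log_2\Psi$, where $\Psi=d_{\max}/d_{\min}$. The algorithm makes at most $4Lm$ queries, with $m$ the size of a $(\Gamma,r)$-sample.

Fix $w$ and $y$, and write $d=d(w,y)$. Given the past, (7) and Markov's inequality show that one sample in round $i$ rejects $y$ with probability at most $16d/r_i$. Elimination needs two rejections, so $\Pr(R(y)=r_i)\le3(16d/r_i)^2$. Therefore

$$\mathbb E\,R(y)\le40d+\sum_{i:\ r_i>40d}\frac{768\,d^2}{r_i}\le80d. \tag{17}$$

To show that $\pi$ exists, fix all the samples and a distribution $\mu$. Consider the classes $\Gamma_i\setminus\Gamma_{i+1}$, and put $\alpha_i=\mu(X\setminus A_{i+1})$. We claim that sampling changes their contribution to $B(\mu)$ by at most $2\eta r_i\alpha_i$.

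If $\alpha_i>1/2$, this follows from (6). Otherwise choose $x\in A_{i+1}$. All points of $A_{i+1}$ agree on these classes, so the answers of $x$ are majority answers. The true and sampled contributions are then the mean distances from $x$ on these classes. Only points outside $A_{i+1}$ contribute, and the claim follows from (7).

Summing over $i$, and using the geometric decrease of $r_i$, gives

$$\mathrm{OPT}(\mu)\le B(\mu)\le\tilde B(\mu)+4\eta\,\mathbb E_\mu R(y)\le\mathbb E_\mu\big[\tilde d(w,y)+4\eta R(y)\big].$$

This holds for every $\mu$, so the minimax theorem provides $\pi$ satisfying (8). The linear constraints (8) involve only queried answers. By (7), (8) and (17),

$$\mathbb E\,\rho(\hat z,y)\le\frac{d}{1-\eta}+320\eta d\le(1+322\eta)\,d.$$

Choosing $\eta=\epsilon/322$ yields the following.

**Proposition III.3 (Positioning).** *Let a system have width $\theta$ and aspect ratio $\Psi$ with respect to $d$, and suppose that $\mathrm{OPT}\le B$. For $0<\epsilon\le1$, there is an algorithm that makes $O(\theta^2\epsilon^{-4}\ln N\,\log_2(2\Psi))$ queries and satisfies $\mathbb E\,\rho(\hat z,y)\le(1+\epsilon)d(w,y)$ for all $w$ and all $y\in X$.*

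*6) The complete scheme:* Start with any scheme of ratio $D$. Let $0<\epsilon\le1$ and $\gamma=\epsilon/10$. Apply Propositions III.1 and III.2 with parameter $\gamma$, and multiply the weights by $(1-\gamma)^{-2}$.

The Bayes error of the resulting system lies between $B$ and $2B$, so it dominates $\mathrm{OPT}$. By (3), its aspect ratio is at most $2D\Phi$. Apply Proposition III.3 with parameter $\gamma$, and multiply the weights by $1+\gamma$ so that (1) holds.

In total, $B$ has grown by a factor of at most $(1+\gamma)^3/(1-\gamma)^2\le1+\epsilon$. The factor $\epsilon^{-4}\ln N$ in the query count is absorbed by the exponential. This proves our main result.

**Theorem III.4 (Speed-up of Every Scheme).** *Let $X$ consist of $N\ge2$ points, with aspect ratio $\Phi$, in a finite metric space, and let $0<\epsilon\le1$. For every scheme of ratio $D$, there is a scheme with $O(N^5/\epsilon^2)$ classes that makes at most*

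$$\exp\big(C\sqrt{\ln N/\epsilon}\,\big)\,\log_2(2D\Phi)$$

*queries on every input and satisfies $B'(\mu)\le(1+\epsilon)B(\mu)$ for all $\mu$. In particular, its ratio is at most $(1+\epsilon)D$.*

When $Z=X$, the attainable ratio has a familiar description. Let $c_1$ be the least distortion of an embedding of $(X,\rho)$ in $\ell_1$. By (3), no scheme has ratio below $c_1$. Conversely, take a system with $\rho\le d\le c_1\rho$. Returning the location nearest to $w$ gives error at most $2d(w,y)$, so doubling the weights gives a scheme of ratio at most $2c_1$. Also, $c_1=O(\log N)$ [23]. For fixed $\epsilon$ and polynomial $\Phi$, ratio $(2+\epsilon)c_1$ is therefore attainable with $\exp(O(\sqrt{\log N}))$ queries.

For walking distance on an $N$-vertex planar graph, $c_1=O(\sqrt{\log N})$ [24]. A recent preprint proves $c_1=O(1)$ [25]. Given that result, every planar floor plan of polynomial aspect ratio has a scheme with a universal constant ratio and $N^{o(1)}$ queries.

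## IV. Optimality Study

We test three features of Theorem III.4: the loss $\epsilon$, the use of adaptive queries, and the dependence on $\Phi$. The bounds hold for every choice of classes, and they rest on one observation.

Consider a scheme that makes at most $q$ queries. Let $p_x(a)$ be the probability that class $a$ is queried when the answers are those of $x\in X$. For $\tau>0$, define

$$G=G_x(\tau)=\{a:\ \nu_a\le\tau p_x(a)\}.$$

Then, for every $y\in X$,

$$\nu(G)\le\tau q,\qquad d_G(x,y)\ge\rho(x,y)\Big(1-\frac{d(x,y)}{\tau}\Big). \tag{18}$$

The first bound follows from $\sum_ap_x(a)\le q$. For the second, let $w$ agree with $x$ on $G$ and with $y$ elsewhere, so that $d(w,y)=d_G(x,y)$. On input $x$, the algorithm returns $x$ almost surely, by (1). Run it on $w$ with the same random choices. The runs differ only if the first queries a class outside $G$ that separates $x$ from $y$. This has probability at most $d(x,y)/\tau$. Applying (1) to $w$ and $y$ proves (18).

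### A. Results on Dyadic Intervals

Let $n=2^h$ with $h\ge1$, and let $Z=\{0,1\}^n$ with the Hamming metric. Let $X$ consist of $0$ and the indicators of the dyadic intervals of $\{1,\dots,n\}$. Then $N=2n$ and $\Phi=n$. Taking the coordinates as classes of unit weight and returning $w$ gives a scheme of ratio 1.

Consider any scheme of ratio $D\le1+1/(8h)$. Let $I$ be a dyadic interval with halves $I_1,I_2$ of length $\ell$. Under $\rho$, the quadrilateral $0,I_1,I,I_2$ has sides $\ell$ and diagonals $2\ell$.

Define the *defect* of a class as the number of sides it separates minus the number of diagonals it separates. It is nonnegative, since each diagonal is at most half the perimeter. By (3), the weighted sum of the defects is at most $4(D-1)\ell$.

For any set of classes $G$, we also have $d_G(I_1,I_2)\le d_G(I_1,I)+d_G(I,I_2)$. Consequently,

$$d_G(0,I_1)+d_G(0,I_2)\le d_G(0,I)+4(D-1)\ell.$$

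Summing over the $h$ levels of the dyadic tree gives

$$\sum_{i=1}^nd_G(0,\{i\})\le\nu(G)+2(D-1)hn\le\nu(G)+n/4.$$

Take $G=G_0(2D)$. By (18), each term on the left is at least $1/2$, and $\nu(G)\le2Dq$. Hence $q\ge n/(8D)\ge n/9$.

**Proposition IV.1 (The Loss Is Necessary).** *For every $h\ge1$, there is an instance with $N=2^{h+1}$ and $\Phi=N/2$ that has a scheme of ratio 1, but on which every scheme of ratio at most $1+1/(8h)$ needs at least $N/18$ queries.*

No bound polynomial in $\log N$, $\log(2D\Phi)$ and $1/\epsilon$ can therefore replace the one in Theorem III.4.

### B. Results on a Corridor

Let $X=Z$ be a subset of the line, and consider a scheme of ratio $D$. For $x\in X$, define the band of classes

$$E_x(\ell)=G_x(2D\ell)\setminus G_x\big(\ell/(4q)\big).$$

By (3) and (18), the classes of this band that separate $x$ from any given point at distance $\ell$ have weight at least $\ell/2-\ell/4=\ell/4$.

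Put $g=\lceil\log_2(8Dq)\rceil$. For fixed $x$, the bands with $\ell=1,2^g,2^{2g},\dots$ are disjoint. More than $h/g$ of them have $\ell\le2^h$.

*1) Nonadaptive queries:* Let $X=\{0,1,\dots,n\}$ with $n=2^h$. Suppose that the queries are chosen, possibly at random, before any answer is seen. Then the bands do not depend on $x$.

Divide the corridor into segments of length $\ell$. By the triangle inequality, each band contributes at least $n/4$ to $\sum_id(i,i+1)$. This sum is at most $Dn$, so $g\ge h/(4D)$. Thus $16Dq\ge2^g\ge n^{1/(4D)}$.

*2) Large aspect ratio:* Let $X=\{0,1,2,4,\dots,2^h\}$, and allow adaptive queries. Each of the disjoint bands $E_0(\ell)$ with $\ell\le2^h$ has weight at least $\ell/4$. Its classes satisfy $p_0(a)\ge\nu_a/(2D\ell)$, so it contributes at least $1/(8D)$ to $\sum_ap_0(a)\le q$.

**Proposition IV.2 (Adaptivity and Aspect Ratio).** *Let $h\ge1$. On $\{0,1,\dots,2^h\}$, a nonadaptive scheme of ratio $D$ needs at least $2^{h/(4D)}/(16D)$ queries. On $\{0,1,2,4,\dots,2^h\}$, a scheme of ratio $D$ with $q$ queries satisfies $q\lceil\log_2(8Dq)\rceil\ge h/(8D)$.*

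### C. Remarks

The first part of Proposition IV.2 supports the preference of [1] for a hierarchical search. In our model, even a corridor forces every nonadaptive scheme of constant ratio to make polynomially many queries. The second part shows that the factor involving $\Phi$ cannot be dropped.

Theorem III.4 has three limitations. (1) It counts classifier evaluations, and not the arithmetic of the positioning algorithm. (2) It preserves the weighted Bayes error of the classes. It does not bound the excess errors in (2), and a particular learner may find the new regions harder than the old ones. (3) It is asymptotic, and its constants are too large for ordinary buildings.

## V. Conclusions

A hierarchical search over region classifiers is possible in every finite geometry. For fixed $\epsilon$, and polynomial aspect ratio and approximation factor, any scheme with a weighted error guarantee can be redesigned to make $N^{o(1)}$ queries at a loss of $1+\epsilon$ in its ratio. This rests on the fact that width in $\ell_1$, unlike dimension, can be made subpolynomial almost isometrically. We have not determined the optimal width for fixed $\epsilon$, and in particular we do not know whether it is polylogarithmic. It would also be useful to obtain small width on planar floor plans with regions of simple shape.
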